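\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\dict}{\mathcal D}
\newcommand{\Base}{\boldsymbol\Phi}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\wk}{\mathbf P}
\DeclareMathOperator{\ew}{\mathbf E}
\DeclareMathOperator{\cov}{\mathbf{Cov}}
\DeclareMathOperator{\tr}{tr}

\title{Extreme Value Analysis of Highly Redundant Frames:\\
A Multiscale Criterion for the Gumbel Law}
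\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thresholds for denoising in a frame are calibrated by the largest magnitude among the frame coefficients of Gaussian white noise. For frames of $N$ unit vectors, Haltmeier and Munk showed that this maximum has the same Gumbel limit as in an orthonormal basis if the upper frame bounds stay bounded and few elements are nearly parallel. We give a criterion that admits upper frame bounds $N^{1-o(1)}$ and any number of correlation scales. Let $0<s\le\sqrt{\log N}$. Suppose that for every $0\le t\le1-s/\sqrt{\log N}$ the Gram matrix is dominated in absolute value, up to an entrywise error $t$, by the Gram matrix of unit vectors with upper frame bound at most $N^{1-t}e^{-s\sqrt{\log N}}$. We prove that the law of the maximum is then within Kolmogorov distance $Ce^{-cs^2}$ of its law in an orthonormal basis. No sparsity, stationarity or tree structure is assumed. In the worst case this bound is optimal up to the constants, for $s$ up to a small multiple of $\sqrt{\log N}$. In particular, a fixed bound $\rho\in(0,1)$ on the coherence and a bound $\beta$ on the upper frame bound force the Gumbel law if and only if $((1-\rho)\log N-\log\beta)/\sqrt{\log N}\to\infty$. We apply the criterion to confidence regions, unions of bases and translation invariant frames.
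\end{abstract}

\section{Introduction}\label{sec:intro}

Let $u_n$ be a signal or image on a finite grid $I_n$, and suppose that we only have access to
\begin{equation}\label{eq:model}
V_n(k)=u_n(k)+\eps_n(k)\,,\qquad k\in I_n\,,
\end{equation}
where the $\eps_n(k)$ are independent and $N(0,\sigma^2)$-distributed. A standard estimate of $u_n$ expands the data in a frame $\dict_n=(\phi_\om^n:\om\in\Om_n)$, shrinks every coefficient towards zero by a threshold, and synthesizes the result. The threshold should just exceed the largest noise coefficient \cite{Don95}. We ask how redundant a frame can be before the law of this coefficient departs from the one in an orthonormal basis.

\subsection{The Gumbel Law for Frame Coefficients}

All frames in this paper are finite, consist of at least two unit vectors, and are regarded as frames of their linear span. We write $\Base_n v=(\ip{\phi_\om^n}{v})_{\om\in\Om_n}$ and assume $N_n:=|\Om_n|\to\infty$. The \emph{upper frame bound} is the spectral norm of the Gram matrix. The \emph{coherence} is the largest value of $|\ip{\phi_\om^n}{\phi_{\om'}^n}|$ with $\om\ne\om'$. Put
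\[
T_N(z):=\sqrt{2\log N}+\frac{2z-\log\log N-\log\pi}{2\sqrt{2\log N}}\,.
\]
We say that the family $(\dict_n)$ obeys the \emph{Gumbel law} if
\begin{equation}\label{eq:gumbel}
\lim_{n\to\infty}\wk\bigl\{\norm{\Base_n\eps_n}_\infty\le\sigma T_{N_n}(z)\bigr\}=\exp(-e^{-z})
\qquad\text{for all }z\in\R\,.
\end{equation}
This is classical for orthonormal bases \cite{LLR83}. Haltmeier and Munk extended it as follows.

\begin{theorem}[Asymptotically stable frames {\cite[Theorem 1.3]{HM}}]\label{thm:HM}\mbox{}\\
The Gumbel law holds if the upper frame bounds are uniformly bounded and, for some $\rho\in(0,1)$, only $o(N_n/\sqrt{\log N_n})$ pairs $\om\ne\om'$ satisfy $|\ip{\phi_\om^n}{\phi_{\om'}^n}|\ge\rho$.
\end{theorem}

Their proof verifies a condition of the type introduced by Berman \cite{Ber64}. With $r_{\om\om'}$ denoting the inner products, it reads
\begin{equation}\label{eq:berman}
\sum_{\om\ne\om'}|r_{\om\om'}|\Bigl(\frac{\log N_n}{N_n^2}\Bigr)^{1/(1+|r_{\om\om'}|)}\to0\,.
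\end{equation}
Related criteria for general normal vectors are given in \cite{CLX14,FJLL,HJ90,IRZZ}. Like \eqref{eq:berman}, they control the second moment of the number of threshold exceedances. This limits their range. If every element has $N^\gamma$ neighbours with inner product $\rho$, then \eqref{eq:berman} requires $\gamma<(1-\rho)/(1+\rho)$.

For special covariances one can go further by truncating explicit common factors. On trees this is the theory of the generalized random energy model and of its weak correlation regime \cite{BH15,BK04,Kis15}, where the critical size of a cluster with correlation $t$ is $N^{1-t}$. A version on product spaces is due to Bolthausen and Kistler \cite{BK06}. Recently, Heiny, Jiang, Pham and Qi \cite{HJPQ} considered the field indexed by pairs from $\{1,\dots,n\}$ in which overlapping pairs have correlation $r$ and disjoint pairs are uncorrelated. They proved a Gumbel limit for its maximum when $1-2r\gg\log\log n/\sqrt{\log n}$, whereas \eqref{eq:berman} stops at $r=1/3$. We show that the curve $N^{1-t}$ also governs arbitrary frames, in which no common factors are given, once cluster sizes are replaced by frame bounds.

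\subsection{Highly Redundant Frames: Main Results}

For each $t$ we measure how much redundancy remains if inner products may be changed by $t$.

\begin{definition}[Redundancy profile and margin]\label{def:margin}\mbox{}\\
Let $\dict=(\phi_\om:\om\in\Om)$ have $N$ elements and let $\kappa\ge1$. For $t\in[0,1]$, let $b_\kappa(t)$ be the least upper frame bound of a family of unit vectors $(\psi_\om:\om\in\Om)$, in any Euclidean space, such that
\begin{equation}\label{eq:dom}
|\ip{\phi_\om}{\phi_{\om'}}|\le t+\kappa\,|\ip{\psi_\om}{\psi_{\om'}}|\qquad\text{for all }\om,\om'\in\Om\,.
\end{equation}
We say that $\dict$ has \emph{margin} $s\in(0,\sqrt{\log N}]$ with constant $\kappa$ if
\begin{equation}\label{eq:margin}
b_\kappa(t)\le N^{1-t}e^{-s\sqrt{\log N}}\qquad\text{for all }0\le t\le1-s/\sqrt{\log N}\,.
\end{equation}
A family $(\dict_n)$ is \emph{subcritical} if, after deleting $o(N_n)$ elements, its members have margins $s_n\to\infty$ with a fixed constant $\kappa$.
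\end{definition}

Let $\Psi$ be the standard normal tail function. We measure the deviation from an orthonormal basis by
\[
\Delta(\dict):=\sup_{T\ge0}\bigl|\wk\{\norm{\Base\eps}_\infty\le\sigma T\}-(1-2\Psi(T))^N\bigr|\,.
\]
Convergence to a continuous distribution function is uniform. Hence \eqref{eq:gumbel} is equivalent to $\Delta(\dict_n)\to0$.

\begin{theorem}[Gumbel law for subcritical frames]\label{thm:main}\mbox{}\\
There are absolute constants $C,c>0$ such that every frame $\dict$ having margin $s$ with constant $\kappa$ satisfies
\begin{equation}\label{eq:main}
\Delta(\dict)\le C\kappa\,e^{-cs^2}\,.
\end{equation}
Consequently, every subcritical family obeys the Gumbel law.
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

Theorem~\ref{thm:HM} is a special case. After deleting the elements that occur in its exceptional pairs, one is left with a margin of order $\sqrt{\log N}$, by Lemma~\ref{lem:profile}(a). The next result shows that the exponent $1-t$, the scale $\sqrt{\log N}$ and the Gaussian decay in $s$ are the correct ones.

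\begin{theorem}[Lower bound for frames with large cells]\label{thm:lower}\mbox{}\\
For every $\eta\in(0,1/2)$ there is $c_\eta\in(0,\eta]$ with the following property. Let $t\in[\eta,1-\eta]$ and $1\le s\le c_\eta\sqrt{\log N}$. Suppose that a frame $\dict$ with $N$ elements can be partitioned into cells of at least $N^{1-t}e^{-s\sqrt{\log N}}$ elements each, such that all inner products within a cell are at least $t$. Then
\[
\Delta(\dict)\ge\tfrac14\,\Psi(4s/\eta)^2\,.
\]
\end{theorem}

\begin{proof}
See Section~\ref{ap:lower}.
\end{proof}

Applied to a single correlation scale, the two theorems determine exactly how fast the frame bounds in Theorem~\ref{thm:HM} may grow.

\begin{corollary}[Critical growth of the upper frame bound]\label{cor:critical}\mbox{}\\
Fix $\rho\in(0,1)$, integers $N_n\to\infty$ and numbers $\beta_n\ge1$. The Gumbel law holds for all families of frames, in any dimensions, with $N_n$ elements, coherence at most $\rho$ and upper frame bound at most $\beta_n$ if and only if
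\begin{equation}\label{eq:critical}
\frac{(1-\rho)\log N_n-\log\beta_n}{\sqrt{\log N_n}}\to\infty\,.
\end{equation}
\end{corollary}

\begin{proof}
See Section~\ref{sec:optimal}.
\end{proof}

Theorem~\ref{thm:main} reaches well beyond this corollary. Example~\ref{ex:three} is subcritical although it violates both \eqref{eq:berman} and \eqref{eq:critical}.

\begin{remark}[Scope of the optimality statements]
Subcriticality is not necessary for every individual family. If all off-diagonal inner products equal $(\log N)^{-2}$, then \eqref{eq:berman} holds, but Lemma~\ref{lem:signed}(b) excludes divergent margins. Theorem~\ref{thm:cells} gives a class in which our two bounds decide the Gumbel law for each individual family. We make no claim of optimality for levels $t$ tending to $0$ or $1$.
\end{remark}

The proof of Theorem~\ref{thm:main} replaces the common factor of a cluster by a posterior mean along a Brownian path. This process is familiar from filtering and from Eldan's stochastic localization \cite{Eld13}. It leads to an exact identity, Lemma~\ref{lem:Z}(a), which takes the place of the truncated second moment computation on a tree. The clusters themselves are extracted from the frame bounds by a trace argument adapted from Arora, Barak and Steurer \cite{ABS15}; see also \cite{OW12}. Chaining over the correlation levels then gives the scale $\sqrt{\log N}$ without a logarithmic loss.

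\subsection{Outline}

Section~\ref{sec:frames} fixes the notation. In Section~\ref{sec:eva} we prove Theorem~\ref{thm:main}, discuss its optimality and derive confidence regions. Section~\ref{sec:examples} treats examples. The required facts on normal random vectors are established in Appendix~\ref{ap:normal}, and two postponed proofs are given in Appendix~\ref{ap:rest}.

\section{Noise Coefficients in Redundant Frames}\label{sec:frames}

From now on we take $\sigma=1$, drop the index $n$ where possible, and write $L:=\log N$. The letter $C$ denotes absolute constants. We use the standard bounds
\begin{equation}\label{eq:mills}
2\Psi(T)\le e^{-T^2/2}\le\sqrt{2\pi}\,(1+T)\Psi(T)\qquad\text{for }T\ge0\,.
\end{equation}

\subsection{Frames and Their Profiles}

A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal, that is, a Gram matrix of unit vectors. These matrices form a compact set, so the minimum defining $b_\kappa(t)$ is attained. Clearly $b_\kappa$ is nonincreasing. A similar minimization of a spectral norm over entrywise perturbations is used in sparse principal component analysis \cite{BR13}.

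\begin{lemma}[Bounds on the profile]\label{lem:profile}\mbox{}
\begin{enumerate}[label=(\alph*),topsep=0em]
\item If the coherence is at most $\rho$ and the upper frame bound is at most $N^{1-\rho}e^{-s\sqrt L}$ with $s>0$, then $\dict$ has margin $s$ with constant $1$.
\item For $x>0$, let $\Pi_x$ be the spectral projection of $\Base^*\Base$ for the eigenvalues larger than $x$. Then $b_1(t)\le x+1$ whenever $t\ge\max_\om\norm{\Pi_x\phi_\om}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $\psi_\om=\phi_\om$ if $t<\rho$, and an orthonormal family otherwise. For (b), take $\psi_\om=(\phi_\om-\Pi_x\phi_\om)\oplus\norm{\Pi_x\phi_\om}e_\om$, where $(e_\om)$ is the standard basis of $\R^\Om$. This family has upper frame bound at most $x+1$. For $\om\ne\om'$ the inner product changes by $\ip{\Pi_x\phi_\om}{\Pi_x\phi_{\om'}}$, which is at most $t$ in absolute value.
\end{proof}

\subsection{Signed Coefficients}

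To remove the absolute values, let $\La:=\Om\times\{+,-\}$ and $\phi_{(\om,\pm)}:=\pm\phi_\om$. For $i,j\in\La$ put $\xi_i:=\ip{\phi_i}{\eps}$ and $r_{ij}:=\ip{\phi_i}{\phi_j}$. Then $\norm{\Base\eps}_\infty=\max_i\xi_i$, and $(r_{ij})$ is the covariance matrix of $(\xi_i)$. For a frame with margin $s$ we set
\[
G:=s\sqrt L\,,\qquad\delta:=\frac{G}{24L}\,.
\]
Note that $s^2\le G\le L$ and $\delta^2L=s^2/576$.

\begin{lemma}\label{lem:signed}
Let $\dict$ have margin $s$ with constant $\kappa$.
\begin{enumerate}[label=(\alph*),topsep=0em]
\item We have $r_{ij}\le1-G/L$ for $i\ne j$.
\item We have $\sum_{i,j\in\La}r_{ij}^2\le4\kappa^2N^2e^{-G}$.
\item For each $t\in[0,1-G/L]$ there is a correlation matrix $Q^t$ on $\La$ with $\norm{Q^t}\le2e^{(1-t)L-G}$ and $Q^t_{ij}\ge(r_{ij}-t)_+^2/\kappa^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\psi_\om)$ attain $b_\kappa(t)$, and put $Q^t_{ij}:=\ip{\psi_\om}{\psi_{\om'}}^2$ for $i=(\om,\pm)$ and $j=(\om',\pm)$. This is the Gram matrix of the unit vectors $\psi_\om\otimes\psi_\om$, each taken twice. Its entries are nonnegative and its row sums are at most $2b_\kappa(t)$. Together with \eqref{eq:dom} this gives (c), and summing all entries for $t=0$ gives (b). For $t=1-G/L$ we have $b_\kappa(t)\le1$, so $(\psi_\om)$ is orthonormal and (a) follows.
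\end{proof}

\subsection{Noise Paths and Fractional Matchings}\label{sec:paths}

Fix a threshold $T>0$ and put $x_i:=T\phi_i$. Let $\Gamma=(\Gamma_\tau)_{\tau\in[0,1]}$ be the coordinate process on the space of continuous paths in the signal space. Let $P_i$ be the law of Brownian motion with drift $x_i$. Its density with respect to Wiener measure is $\ell_i(1)$, where $\ell_i(\tau):=\exp(\ip{x_i}{\Gamma_\tau}-\tau T^2/2)$. For nonempty $S\subset\La$ and $i\in S$ define
\[
P_S:=\frac1{|S|}\sum_{j\in S}P_j\,,\qquad
a_S(\tau):=\frac{\sum_{j\in S}\ell_j(\tau)x_j}{\sum_{j\in S}\ell_j(\tau)}\,,\qquad
Z_i^S:=\int_0^1\ip{x_i-a_S(\tau)}{d\Gamma_\tau-x_i\,d\tau}\,.
\]
Thus $a_S$ is the posterior mean of a drift drawn uniformly from $S$. All these laws are equivalent to Wiener measure, so $Z_i^S$ is defined almost surely under each of them.

\begin{definition}[Fractional matching]
A \emph{fractional matching} on $S$ is a family $\mu=(\mu_{ij})_{i,j\in S}$ of nonnegative measures on path space with $\mu_{ij}=\mu_{ji}$, $\mu_{ii}=0$ and $\sum_j\mu_{ij}\le P_i$ for all $i$. Its \emph{mass matrix} $A$ has the total masses of the $\mu_{ij}$ as entries. Its \emph{exponent} $E\in[0,\infty]$ is defined by $\sum_{i,j\in S}A_{ij}=e^{-E}|S|$. We call $\mu$ \emph{$y$-truncated on $S$} if each $\mu_{ij}$ is concentrated on $\{Z_i^S\ge-y,\ Z_j^S\ge-y\}$.
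\end{definition}

\section{Extreme Value Analysis of Subcritical Frames}\label{sec:eva}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The main task is to show that two coefficients with correlation above $\delta$ rarely exceed the threshold together. Such pairs give rise to a fractional matching, whose mass we bound in Lemma~\ref{lem:main}. We first state how a frame bound forces a matching to retain much of its density on some small set.

\begin{lemma}[Small dense subsets]\label{lem:dense}
Let $A$ be a symmetric matrix on a finite set $S$ with nonnegative entries, zero diagonal and row sums at most $1$. For nonempty $S'\subset S$ define $E(S')$ by $\sum_{i,j\in S'}A_{ij}=e^{-E(S')}|S'|$. Suppose that $\tr(QA)\ge e^{-E}|S|$ for a correlation matrix $Q$ and a number $E\ge0$. Then, for all $\theta\in(0,1]$ and all integers $k\ge1$, the number $H:=\min_{S'}\bigl(\log|S'|+E(S')/\theta\bigr)$ satisfies
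\[
(1-e^{-\theta k/4})\,H\le\log\norm Q+2k(E+1)\,.
\]
\end{lemma}

\begin{proof}
See Section~\ref{ap:dense}.
\end{proof}

\begin{lemma}[Mass of correlated pairs]\label{lem:main}
There is an absolute constant $c_1\in(0,1/8]$ with the following property. Let $\dict$ have margin $s$ with constant $\kappa$, where $c_1s^2\ge\max\{1,\log\kappa\}$, and let $T^2\ge2(1-\delta)L$. Then every fractional matching on $\La$ that vanishes on the pairs with $r_{ij}\le\delta$ has exponent larger than $c_1s^2-1$.
\end{lemma}

\begin{proof}
Put $F_0:=c_1s^2$ and, for $m\ge1$,
\[
F_m:=5000\,m^4F_{m-1}\,,\qquad q_m:=\Bigl(\frac{F_m\,e^{-(m-1)^2}}{\delta^2L}\Bigr)^{1/2}.
\]
Since $\delta^2L=s^2/576$, the sum $\sum_mq_m$ equals $\sqrt{c_1}$ times a finite absolute constant. We fix $c_1\le1/8$ so that $\sum_mq_m\le1/100$. In particular $\delta L\ge\delta^2L\ge1$. Let $w_m:=\max\{e^{-m^2},\delta\}$, and let $m_*\ge1$ be the first index with $w_m=\delta$.

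Suppose that some matching as in the statement has exponent at most $F_0-1$. For $m=0,1,\dots,m_*$ we construct a set $S_m$, a level $t_m\ge\delta$ and a fractional matching $\mu^m$ on $S_m$ such that:
\begin{enumerate}[label=(\Roman*),topsep=0.2em,itemsep=0em]
\item $\mu^m$ has exponent at most $F_m$, and $\mu^m_{ij}=0$ unless $t_m\le r_{ij}\le t_m+w_m$;
\item $\log|S_m|\le(1-t_m+7w_m)L$;
\item $\mu^m$ is $y_m$-truncated on $S_m$, where $y_m:=(q_1+22\sum_{l=1}^mq_l)\,\delta L\le\delta L$.
\end{enumerate}
The last stage will produce a contradiction.

For $m=0$ take $S_0=\La$ and $t_0=\delta$. Lemma~\ref{lem:trunc}(c) gives a $z$-truncated matching of exponent at most $F_0$. As $1\le F_0\le L$, we have
\[
z^2\le8\cdot3F_0\cdot(2L+6F_0)\le F_1L=(q_1\delta L)^2\,.
\]
Hence (I)--(III) hold. Now let $1\le m\le m_*$ and write $w:=w_m\le1/e$.

\emph{Step 1: Narrowing the range of correlations.}
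The interval $[t_{m-1},t_{m-1}+w_{m-1}]$ is covered by at most $2/w$ intervals of length $w$ whose left endpoints lie in it. One of them, $[t_m,t_m+w]$, carries at least the fraction $w/2$ of the mass of $\mu^{m-1}$. Discard all pairs whose correlation lies outside this interval, and let $A$ be the mass matrix of what remains. By Lemma~\ref{lem:signed}(a) we have $t_m\le1-G/L$. Put $h:=(1-t_m)L$.

If $t_m\ge w$, let $Q$ be the restriction of $Q^{t_m-w}$ to $S_{m-1}$. Otherwise let $Q$ be the all-ones matrix on $S_{m-1}$, whose norm is at most $2N$. In both cases $Q_{ij}\ge(w/\kappa)^2$ wherever $A_{ij}>0$, and
\begin{equation}\label{eq:Q}
\log\norm Q\le h+2wL-G\,\mathbf 1_{\{m=m_*\}}\,.
\end{equation}
Here we used that $\log2\le wL$, and that for $m=m_*$ the first case applies because $w=\delta\le t_m$. It follows that $\tr(QA)\ge e^{-E}|S_{m-1}|$ with
\[
E:=F_{m-1}+3m^2+2\log\kappa+\log2\le8m^2F_{m-1}-1\,.
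\]

\emph{Step 2: Passing to a smaller set.}
Let $\theta:=F_m/(52\,wL)$. Then $\theta\le F_mw_{m-1}/(w^2L)\le q_m^2\le10^{-4}$. Let $k:=\lceil4m^2/\theta\rceil\le5m^2/\theta$. Then $e^{-\theta k/4}\le w$ and $2k(E+1)\le80m^4F_{m-1}/\theta\le wL$. Lemma~\ref{lem:dense} therefore gives $(1-w)H\le\log\norm Q+wL$. By \eqref{eq:Q} this implies first $H\le4L$, and then $H\le\log\norm Q+5wL$. Let $S_m\subset S_{m-1}$ attain $H$ and put $E':=E(S_m)$. We obtain
\[
\log|S_m|+E'/\theta\le h+7wL-G\,\mathbf 1_{\{m=m_*\}}\,.
\]
This proves (II). With $X:=\max\{h+7wL-\log|S_m|,\ wL\}$ it also gives
\begin{equation}\label{eq:X}
E'+3\le2\theta X\,,\qquad\text{and}\qquad X\ge G\ \text{ if }m=m_*\,.
\end{equation}
For the first inequality we used $E'\le\theta X$ and $\theta X\ge F_m/52\ge3$.

\emph{Step 3: Truncating on the smaller set.}
Property (II) at stage $m-1$ and the inequality $t_m\le t_{m-1}+w_{m-1}$ show that $\log(|S_{m-1}|/|S_m|)\le X+8w_{m-1}L$. Apply Lemma~\ref{lem:trunc}(b) to the matching from Step~1. It yields a matching $\mu^m$ of exponent at most $E'+1$ that is $(y_{m-1}+z)$-truncated on $S_m$, where
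\begin{equation}\label{eq:z}
z^2\le16\theta X\,(X+8w_{m-1}L+4\theta X)\le208\,\theta X^2\,\frac{w_{m-1}}{w}=\Bigl(\frac{2q_m\delta X}{w}\Bigr)^2.
\end{equation}

\emph{Step 4: The smaller set cannot be too small.}
Let $t:=\min\{t_m+w,1\}$. Then $(1-t)T^2/2\ge(1-t)L-\delta L\ge h-2wL$. Lemma~\ref{lem:trunc}(a), together with \eqref{eq:X} and \eqref{eq:z}, gives
\[
h-2wL\le\log|S_m|+y_{m-1}+z+\frac{E'+1}2\le\log|S_m|+wL+(2q_m+\theta)X\,.
\]
Thus $X\le10wL+X/40$, and so $X\le11wL$. Inserting this in \eqref{eq:X} and \eqref{eq:z} yields $E'+1\le F_m$ and $z\le22q_m\delta L$. This proves (I) and (III).

For $m=m_*$ we have shown $24\delta L=G\le X\le11\delta L$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $s$ exceeds a large absolute constant and that $\log\kappa\le c_1s^2$. Otherwise \eqref{eq:main} is trivial, provided that $C$ is large and $c\le c_1$.

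Let $T\ge T_0:=\sqrt{2(1-\delta)L}\ge8$, and put $p:=\Psi(T)$ and $\lambda:=2Np$. Among the indices $i\in\La$ with $\xi_i>T$, select by a fixed rule a largest collection $\mathcal M$ of disjoint pairs $\{i,j\}$ with $i\ne j$ and $r_{ij}>\delta$. With the random path $\tilde\Gamma$ and the constant $C_0$ of Lemma~\ref{lem:smooth}, define
\[
\mu_{ij}(B):=\frac{1}{C_0\,p}\wk\bigl\{\{i,j\}\in\mathcal M,\ \tilde\Gamma\in B\bigr\}\,.
\]
An index $i$ has at most one partner in $\mathcal M$, and has none unless $\xi_i>T$. Hence Lemma~\ref{lem:smooth} shows that $\mu$ is a fractional matching on $\La$. Its total mass is $2\ew|\mathcal M|/(C_0p)$, so Lemma~\ref{lem:main} gives
\begin{equation}\label{eq:nu}
\ew|\mathcal M|\le C\lambda e^{-c_1s^2}\,.
\end{equation}

Next we bound the terms $R_1$ and $R_2$ of Lemma~\ref{lem:poisson}. Lemma~\ref{lem:signed}(b), together with $1/\delta\le24G$ and $\kappa\le e^{G/8}$, gives
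\[
R_1\le\lambda^2\kappa^2\delta^{-2}e^{-G}\le C\lambda^2e^{-s^2/2}\,.
\]
By the Cauchy--Schwarz inequality, the same lemma gives $\sum_{i,j}|r_{ij}|\le4\kappa N^2e^{-G/2}$. Since $T^2/(1+\delta)\ge2L-4\delta L=2L-G/6$, we get
\[
R_2\le\kappa e^{-G/3}\le e^{-s^2/5}\,.
\]
Finally, $|e^{-\lambda}-(1-2p)^N|\le\lambda^2/N\le\lambda^2e^{-s^2}$. Lemma~\ref{lem:poisson} and \eqref{eq:nu} now imply
\begin{equation}\label{eq:pointwise}
\bigl|\wk\{\norm{\Base\eps}_\infty\le T\}-(1-2\Psi(T))^N\bigr|\le C(1+\lambda)^2e^{-c_1s^2/2}\qquad\text{for }T\ge T_0\,.
\end{equation}

By \eqref{eq:mills}, $2N\Psi(T_0)\ge e^{G/24}/(CG)\ge s^2$ for large $s$. So there is $T_1\ge T_0$ with $2N\Psi(T_1)=s^2$. For $T\ge T_1$ the right side of \eqref{eq:pointwise} is at most $Cs^4e^{-c_1s^2/2}$. For $T<T_1$, monotonicity shows that both distribution functions are at most $e^{-s^2}+Cs^4e^{-c_1s^2/2}$. This proves \eqref{eq:main} with $c=c_1/4$.

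For the last assertion recall that $2N\Psi(T_N(z))\to e^{-z}$. By the union bound, the $o(N)$ deleted coefficients are at most $T_N(z)$ in magnitude with probability tending to one. By \eqref{eq:main}, the remaining $N'\sim N$ coefficients have this property with probability $(1-2\Psi(T_N(z)))^{N'}+o(1)$, which tends to $\exp(-e^{-z})$.
\end{proof}

\subsection{Block Bases: Optimality of Criterion and Rate}\label{sec:optimal}

\begin{proposition}[Block bases]\label{prop:block}
Let $\eta$, $t$, $s$ and $N$ be as in Theorem~\ref{thm:lower}, with $s\ge2$. There is a basis $\dict$ of $\R^N$ with coherence at most $t$ and upper frame bound at most $N^{1-t}e^{-(s-1)\sqrt L}$ such that $\Delta(\dict)\ge\Psi(4s/\eta)^2/4$.
\end{proposition}

\begin{proof}
The number $x:=N^{1-t}e^{-s\sqrt L}$ lies in $[1,N]$, because $c_\eta\le\eta$. Hence $N$ indices can be partitioned into cells with sizes between $\lceil x\rceil$ and $2\lceil x\rceil\le4x$. Prescribe the inner product $t$ for distinct elements of one cell, and $0$ for elements of different cells. The resulting correlation matrix is positive definite and has norm at most $4x\le e^{\sqrt L}x$. Theorem~\ref{thm:lower} applies to any basis with this Gram matrix.
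\end{proof}

By Lemma~\ref{lem:profile}(a) these bases have margin $s-1$. For $s$ up to a small multiple of $\sqrt L$, the bound \eqref{eq:main} with $\kappa=1$ can therefore be improved only in its constants. Keeping $s$ fixed shows that a bounded margin does not imply the Gumbel law, even if the profile approaches the curve $N^{1-t}$ only near one prescribed level in $(0,1)$.

\begin{proof}[Proof of Corollary~\ref{cor:critical}]
Sufficiency follows from Lemma~\ref{lem:profile}(a) and Theorem~\ref{thm:main}. If \eqref{eq:critical} fails, there is a fixed $s\ge2$ such that $\beta_n\ge N_n^{1-\rho}e^{-(s-1)\sqrt{\log N_n}}$ along a subsequence. For large $n$ in this subsequence, the bases of Proposition~\ref{prop:block} with $t=\rho$ satisfy both constraints, and $\Delta(\dict_n)$ stays away from zero.
\end{proof}

\subsection{Threshold Choice: Sharp Confidence Regions}

A threshold $T$ determines the confidence region $\mathcal R(T):=\{v:\norm{\Base(V-v)}_\infty\le T\}$ for the signal in \eqref{eq:model}. Part (b) below extends \cite[Proposition 3.4 and Theorem 3.6]{HM}. Part (a) is a counterpart for finite $N$.

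\begin{proposition}[Coverage]\mbox{}
\begin{enumerate}[label=(\alph*),topsep=0em]
\item Let $\dict$ have margin $s$ with constant $\kappa$, and let $T>0$ solve $(1-2\Psi(T))^N=1-\alpha$. Then
$1-\alpha\le\wk\{u\in\mathcal R(T)\}\le1-\alpha+C\kappa e^{-cs^2}$.
\item For a subcritical family and any real sequence $(z_n)$, the coverage probability of $\mathcal R(T_{N_n}(z_n))$ is $\exp(-e^{-z_n})+o(1)$. In particular, it tends to one if and only if $z_n\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
The signal lies in $\mathcal R(T)$ exactly when $\norm{\Base\eps}_\infty\le T$. \v Sid\'ak's inequality \cite{Sid67} states that this event has probability at least $(1-2\Psi(T))^N$. The other claims follow from \eqref{eq:main} and the uniformity of \eqref{eq:gumbel} in $z$.
\end{proof}

\section{Examples of Highly Redundant Frames}\label{sec:examples}

\subsection{Unions of Bases}

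A union of $M$ orthonormal bases of $\R^n$ has $Mn$ elements and upper frame bound $M$, so Theorem~\ref{thm:HM} requires $M$ to be bounded. Suppose that the coherence is at most a fixed $\rho\in(0,1)$, and that $M\le n^\gamma$ for a fixed $\gamma<(1-\rho)/\rho$. Then Lemma~\ref{lem:profile}(a) gives a margin of order $\sqrt{\log n}$. Hence the Gumbel law holds, and $\Delta(\dict_n)$ decays like a power of $n$.

\subsection{Translation Invariant Frames}

Let $\dict_n$ consist of the $n$ cyclic shifts of a unit vector $g_n\in\R^n$. Its power spectrum $f_n(k):=|\sum_lg_n(l)e^{-2\pi\mathrm ikl/n}|^2$ has mean one. Apart from the coherence, the following criterion depends only on the values of $f_n$, and not on the frequencies at which they are taken.

\begin{theorem}[A criterion in terms of the power spectrum]\label{thm:shift}
Suppose that the coherence of $\dict_n$ is at most a fixed $\rho<1$, and that for some $s_n\to\infty$,
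\[
\frac1n\sum_kf_n(k)\,\mathbf 1\bigl\{f_n(k)>n^{1-t}e^{-s_n\sqrt{\log n}}\bigr\}\le t\qquad\text{for all }t\in[0,\rho]\,.
\]
Then $(\dict_n)$ is subcritical and obeys the Gumbel law.
\end{theorem}

\begin{proof}
Decreasing $s_n$ preserves the hypothesis, so we may assume $s_n\le(1-\rho)\sqrt{\log n}$. Then the cutoff $x$ in the indicator is at least one. The operator $\Base_n^*\Base_n$ is diagonal in the Fourier basis with eigenvalues $f_n(k)$. Thus the left side equals $\norm{\Pi_x\phi_\om}^2$ for every $\om$, and Lemma~\ref{lem:profile}(b) gives $b_1(t)\le2x$ for $t\le\rho$. Since $b_1(t)=1$ for $t\ge\rho$, the frame has margin $s_n-1$ for large $n$.
\end{proof}

\begin{example}[A window with three scales]\label{ex:three}
Let $K_1:=\{|k|\le n^{0.4}\}$ and $K_2:=\{n^{0.4}<|k|\le n^{0.7}\}$, and take a window with power spectrum
\[
f_n=\frac13+\frac{n}{3|K_1|}\mathbf 1_{K_1}+\frac{n}{3|K_2|}\mathbf 1_{K_2}\,.
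\]
The coherence is at most $2/3$. Let $s_n=\sqrt{\log n}/100$ and let $n$ be large. The sum in Theorem~\ref{thm:shift} vanishes for $t\le0.38$, and is at most $1/3+o(1)$ for $t\le2/3$. So the Gumbel law holds.

However, the coherence tends to $2/3$ and the upper frame bound is of order $n^{0.6}$, so \eqref{eq:critical} fails. Moreover, shifts at distance at most $n^{0.3}/20$ have inner product at least $0.6$. Hence the sum in \eqref{eq:berman} grows at least like $n^{1.3-2/1.6}=n^{0.05}$.
\end{example}

\subsection{Frames with Tree or Product Structure}

Call a frame \emph{$\kappa$-cellular} if its inner products are nonnegative and, for every $t\in[0,1)$, the relation $\ip{\phi_\om}{\phi_{\om'}}>t$ is a union of at most $\kappa$ equivalence relations, each having classes of equal size. Let $M(t)$ be the largest of these sizes. Regular trees of any depth, with inner products increasing in the depth of the common ancestor, are $1$-cellular. The product models of \cite{BK06} with $d$ factors are $2^d$-cellular. For fixed tree models, the next theorem is in line with the detailed results of \cite{BK04,Kis15}.

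\begin{theorem}[Characterization for cellular frames]\label{thm:cells}
Fix $\kappa\ge1$ and $\eta\in(0,1/2)$. Let the $\dict_n$ be $\kappa$-cellular, with coherence at most $1-\eta$ and $M_n(t)\le N_n^{1-2\eta}$ for all $t$. Then the Gumbel law holds if and only if
\[
s_n:=\inf_{0\le t\le1-\eta}\frac{(1-t)\log N_n-\log M_n(t)}{\sqrt{\log N_n}}\to\infty\,,
\]
and in this case the family is subcritical.
\end{theorem}

\begin{proof}
Average the indicator matrices of the equivalence relations at level $t$. This gives a correlation matrix of norm at most $M_n(t)$, whose entries are at least $1/\kappa$ on pairs with inner product above $t$. Hence $b_\kappa(t)\le M_n(t)$. Also $b_\kappa(t)=1$ for $t\ge1-\eta$. So $s_n\to\infty$ implies subcriticality, and Theorem~\ref{thm:main} applies.

Otherwise there are $s\ge1$ and, along a subsequence, levels $t_n\le1-\eta$ with $M_n(t_n)\ge N_n^{1-t_n}e^{-s\sqrt{\log N_n}}$. The upper bound on $M_n$ forces $t_n\ge\eta$ for large $n$. By Theorem~\ref{thm:lower}, $\Delta(\dict_n)$ does not tend to zero.
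\end{proof}

\appendix

\section{Exceedances of Normal Random Vectors}\label{ap:normal}

\subsection{Poisson Approximation}

The first lemma uses a monotone coupling as in Holst and Janson \cite{HJ90}. It separates strong from weak dependence as in \cite{AGG89,IRZZ}. Joint exceedances of strongly dependent pairs enter only through the size of a matching.

\begin{lemma}\label{lem:poisson}
Let $(\xi_i)_{i\in\La}$ be a centered normal vector with unit variances and correlations $r_{ij}$. Let $T>0$, $\delta\in(0,1)$, $p:=\Psi(T)$ and $\lambda:=|\La|p$. Let $\nu$ be the largest number of disjoint pairs $\{i,j\}$ with $i\ne j$, $r_{ij}>\delta$ and $\xi_i,\xi_j>T$. Put
\[
R_1:=p^2\,\bigl|\{(i,j)\in\La^2:r_{ij}>\delta\}\bigr|\,,\qquad R_2:=\frac14\,e^{-T^2/(1+\delta)}\sum_{i,j}|r_{ij}|\,.
\]
Then
\[
\bigl|\wk\{\max_i\xi_i\le T\}-e^{-\lambda}\bigr|\le R_1+R_2+2\ew\nu+\sqrt{(\lambda+\lambda^2+R_2)\ew\nu}\,.
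\]
\end{lemma}

\begin{proof}
Let $J_i:=\mathbf 1\{\xi_i>T\}$ and $W:=\sum_iJ_i$. Plackett's formula \cite{Pla54} states that
\[
\cov(J_i,J_j)=\frac1{2\pi}\int_0^{r_{ij}}\frac{e^{-T^2/(1+r)}}{\sqrt{1-r^2}}\,dr\,.
\]
Since $|\arcsin r|\le\pi|r|/2$, it follows that $\sum_{r_{ij}\le\delta}|\cov(J_i,J_j)|\le R_2$.

Fix $i$. The variable $\xi_i^*:=\Psi^{-1}(p\,\Psi(\xi_i))\ge\xi_i$ has the law of $\xi_i$ given $J_i=1$. Put $\xi_j^*:=\xi_j+r_{ij}(\xi_i^*-\xi_i)$. The residuals $\xi_j-r_{ij}\xi_i$ are independent of $\xi_i$, so $\xi^*$ has the law of $\xi$ given $J_i=1$. Let $J_j^*:=\mathbf 1\{\xi_j^*>T\}$ and $W_i:=\sum_{j\ne i}J_j^*$. Each difference $J_j^*-J_j$ has a constant sign, and therefore $p\wk\{J_j^*\ne J_j\}=|\cov(J_i,J_j)|$.

If $W_i\ne W$, then at least one of the following occurs:
\begin{itemize}[topsep=0.2em,itemsep=0em]
\item $J_j=1$ for some $j$ with $r_{ij}>\delta$, possibly $j=i$;
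\item $J_j^*\ne J_j$ for some $j$ with $r_{ij}\le\delta$;
\item $J_j^*=1$ for some $j\ne i$ with $r_{ij}>\delta$.
\end{itemize}
The third event has probability at most $\wk\{\nu\ge1\mid J_i=1\}$. Summing over $i$ gives
\[
R:=p\sum_i\wk\{W_i\ne W\}\le R_1+R_2+\ew\bigl(W\mathbf 1\{\nu\ge1\}\bigr)\,.
\]
The $W':=W-2\nu$ exceedances outside a largest matching have pairwise correlations at most $\delta$. Hence $\ew W'^2\le\lambda+\lambda^2+R_2$. By the Cauchy--Schwarz inequality, $\ew(W\mathbf 1\{\nu\ge1\})\le2\ew\nu+(\ew W'^2\,\ew\nu)^{1/2}$.

Finally, the generating function $g(x):=\ew x^W$ satisfies $g'(x)=p\sum_i\ew x^{W_i}$. Thus $|g'-\lambda g|\le R$ on $[0,1]$. Integrating the derivative of $e^{-\lambda x}g(x)$ over $[0,1]$ gives $|e^{-\lambda}-g(0)|\le R$.
\end{proof}

\subsection{From Exceedances to Drifts}

The next lemma turns conditioning on an exceedance into a drift. The randomization is the same for all indices.

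\begin{lemma}\label{lem:smooth}
There is an absolute constant $C_0$ such that, for $T\ge8$, one can construct from $\eps$ and independent randomness a continuous path $\tilde\Gamma$ satisfying
\[
\wk\{\xi_i>T,\ \tilde\Gamma\in B\}\le C_0\Psi(T)P_i(B)\qquad\text{for all }i\in\La\text{ and all measurable }B\,.
\]
\end{lemma}

\begin{proof}
Let $U$ be uniform on $[1,2]$, let $\eps'$ be a copy of $\eps$, and let $\Gamma^\circ$ be a standard Brownian bridge in the signal space. Take these independent of each other and of $\eps$. Put
\[
a:=1-U/T\,,\qquad v:=\sqrt{1-a^2}\,,\qquad\tilde\eps:=a\eps+v\eps'\,,\qquad\tilde\Gamma_\tau:=\tau\tilde\eps+\Gamma^\circ_\tau\,.
\]
The last formula turns an endpoint with law $N(x_i,\mathrm{Id})$ into a path with law $P_i$. It thus suffices to bound the law of $\tilde\eps$ given $\xi_i>T$ by $C_0N(x_i,\mathrm{Id})$. The component of $\tilde\eps$ orthogonal to $\phi_i$ is standard normal and independent of $(\xi_i,\ip{\phi_i}{\tilde\eps})$. So we only need to show that the conditional density $f$ of
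\[
\ip{\phi_i}{\tilde\eps}-T=-U+a(\xi_i-T)+v\ip{\phi_i}{\eps'}
\]
satisfies $f(x)\le Ce^{-x^2/2}$.

Without conditioning, $\ip{\phi_i}{\tilde\eps}$ is standard normal. By \eqref{eq:mills} this gives $f(x)\le(1+T)e^{-Tx-x^2/2}\le e^{-x^2/2}$ for $x\ge1$.

For $x\le1$, put $v_0:=2/\sqrt T$ and note that $1/2\le a\le1$ and $v_0/2\le v\le v_0$. The conditional density of $\xi_i-T$ is decreasing on $(0,\infty)$. Hence, given $U$, replacing $a$ by $1$ and $v$ by $v_0$ lowers the density of each of the last two summands by at most a factor of two. Integrating over $U$ gives
\[
f(x)\le4\wk\bigl\{x+1\le\xi_i-T+v_0\ip{\phi_i}{\eps'}\le x+2\bigm|\xi_i>T\bigr\}\le4\Psi\bigl(-(x+2)/v_0\bigr)\,.
\]
Since $v_0^2\le1/2$, the right side is at most $4e^4e^{-x^2/2}$ for $x\le1$.
\end{proof}

\subsection{Truncation by Posterior Means}

We use the notation of Section~\ref{sec:paths}. No assumption on the correlations is needed in the following lemma.

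\begin{lemma}\label{lem:Z}
Let $S\subset\La$ be nonempty.
\begin{enumerate}[label=(\alph*),topsep=0em]
\item For all $i,j\in S$ we have $\int\exp(Z_i^S+Z_j^S)\,dP_S=\exp(-(1-r_{ij})T^2)$.
\item Let $S'\subset S$ be nonempty, $d:=\log(|S|/|S'|)$ and $E>0$. Then
\[
\sum_{i\in S'}P_i\Bigl\{|Z_i^{S'}-Z_i^S|>\sqrt{8E(d+2E)}\Bigr\}\le3|S'|e^{-E}\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a bounded continuous adapted process $a$, the variable
\[
\mathcal E(a):=\exp\Bigl(\int_0^1\ip{a}{d\Gamma}-\frac12\int_0^1\norm a^2\,d\tau\Bigr)
\]
has mean one under Wiener measure. By It\^o's formula, $\ell_S:=|S|^{-1}\sum_{i\in S}\ell_i$ satisfies $d\ell_S=\ell_S\ip{a_S}{d\Gamma}$. Hence the density of $P_S$ is $\ell_S(1)=\mathcal E(a_S)$.

(a) For every vector $a$,
\[
\tfrac12\norm a^2+\ip{x_i-a}{x_i}+\ip{x_j-a}{x_j}=\tfrac12\norm{x_i+x_j-a}^2+\tfrac12\norm{x_i-x_j}^2\,.
\]
Consequently,
\[
\mathcal E(a_S)\exp(Z_i^S+Z_j^S)=\mathcal E(x_i+x_j-a_S)\exp\bigl(-\tfrac12\norm{x_i-x_j}^2\bigr)\,.
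\]
Integrate against Wiener measure and use $\norm{x_i-x_j}^2=2(1-r_{ij})T^2$.

(b) Let $D:=\int_0^1\norm{a_S-a_{S'}}^2\,d\tau$. Since $\ell_S\ge e^{-d}\ell_{S'}$, we have
\[
\mathcal E\bigl(\tfrac12(a_S+a_{S'})\bigr)=\sqrt{\ell_S(1)\ell_{S'}(1)}\;e^{D/8}\ge e^{-d/2}\ell_{S'}(1)\,e^{D/8}\,.
\]
Thus $\int e^{D/8}dP_{S'}\le e^{d/2}$. With $D_0:=4d+8E$, Markov's inequality gives $\sum_{i\in S'}P_i\{D>D_0\}\le|S'|e^{-E}$.

Under $P_i$ the process $\Gamma_\tau-\tau x_i$ is a Brownian motion, and
\[
Y:=Z_i^{S'}-Z_i^S=\int_0^1\ip{a_S-a_{S'}}{d\Gamma-x_i\,d\tau}\,.
\]
Therefore $\exp(\vartheta Y-\vartheta^2D/2)$ has $P_i$-mean one for every real $\vartheta$. Taking $\vartheta=\pm z/D_0$ gives $P_i\{|Y|>z,\ D\le D_0\}\le2e^{-z^2/(2D_0)}$. The choice $z^2=2ED_0$ completes the proof.
\end{proof}

\begin{lemma}[Truncated matchings]\label{lem:trunc}
Write $z(E,d):=\sqrt{8(E+3)(d+2E+6)}$.
\begin{enumerate}[label=(\alph*),topsep=0em]
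\item Let $\mu$ be $y$-truncated on $S$ with exponent $E$, and suppose that $\mu_{ij}=0$ whenever $r_{ij}>t$. Then $(1-t)T^2/2\le\log|S|+y+E/2$.
\item Let $\mu$ be $y$-truncated on $S$, and let its restriction to a nonempty $S'\subset S$ have exponent $E<\infty$. Then there is a fractional matching $\mu'\le\mu$ on $S'$ of exponent at most $E+1$ that is $(y+z)$-truncated on $S'$, where $z=z(E,\log(|S|/|S'|))$.
\item Let $\mu$ be a fractional matching on $\La$ with exponent $E<\infty$. Then there is a fractional matching $\mu'\le\mu$ of exponent at most $E+1$ that is $z$-truncated on $\La$, where $z=z(E,\log|\La|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\mu_{ij}\le P_i\le|S|P_S$, and $\mu_{ij}$ is concentrated on $\{Z_i^S+Z_j^S\ge-2y\}$. By Lemma~\ref{lem:Z}(a) and Markov's inequality, $A_{ij}\le|S|e^{2y-(1-t)T^2}$. Summing over all pairs gives $e^{-E}|S|\le|S|^3e^{2y-(1-t)T^2}$.

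(b) Let $B_i:=\{|Z_i^{S'}-Z_i^S|>z\}$, and let $\mu'_{ij}$ be the restriction of $\mu_{ij}$ to the complement of $B_i\cup B_j$. Then $\mu'$ is $(y+z)$-truncated on $S'$. By Lemma~\ref{lem:Z}(b), the removed mass is at most $2\sum_{i\in S'}P_i(B_i)\le6|S'|e^{-E-3}$. Since $1-6e^{-3}\ge e^{-1}$, the exponent of $\mu'$ is at most $E+1$.

(c) We have $Z_i^{\{i\}}=0$. Lemma~\ref{lem:Z}(b) with $S'=\{i\}$ thus gives $P_i\{|Z_i^\La|>z\}\le3e^{-E-3}$. Now argue as in (b).
\end{proof}

\section{Postponed Proofs}\label{ap:rest}

\subsection{Proof of Lemma~\ref{lem:dense}}\label{ap:dense}

Since $A\ne0$, we have $0\le H<\infty$. By the definition of $H$, every nonempty $S'\subset S$ satisfies $e^{-E(S')}\le(|S'|e^{-H})^\theta$. Also, $A$ is a contraction on $\ell^1$ and on $\ell^2$. We claim that for $y\ge0$ and every vector $f\ge0$ with $\norm f_1\le1$,
\begin{equation}\label{eq:nash}
\norm f_2^2\le e^{y-H}\quad\Longrightarrow\quad\norm{Af}_2^2\le5\,e^{(1-\theta/4)y-H}\,.
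\end{equation}
Put $g:=Af$, $a:=e^{y-H}$ and $\varrho:=e^{-\theta y/2}\le1$. Let $S'$ be the set where $f$ or $g$ exceeds $\varrho a$. Then $|S'|\le2/(\varrho a)$. Hence the restriction of $A$ to any nonempty subset of $S'$ has average row sum at most $(2e^{-y}/\varrho)^\theta\le2\varrho$.

We now use an ordering argument, compare \cite{Hay06}. Remove the indices of $S'$ one at a time, always choosing one with the smallest row sum within the remaining set. In this order, the upper triangular part of $A|_{S'}$ has row sums at most $2\varrho$ and column sums at most $1$. By Schur's test its norm is at most $\sqrt{2\varrho}$, so $\norm{A|_{S'}}\le2\sqrt{2\varrho}$.

Both $f$ and $g$ have squared $\ell^2$-norm at most $a$, and their parts outside $S'$ have squared $\ell^2$-norm at most $\varrho a$. Therefore
\[
\norm g_2^2=\ip{g}{Af}\le2\sqrt{2\varrho}\,a+2\sqrt\varrho\,a\le5\sqrt\varrho\,a\,,
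\]
which is \eqref{eq:nash}.

Start from a standard basis vector $e_i$ with $y=H$. Since $\log5\le2$, induction gives $\norm{A^ke_i}_2^2\le\exp((1-\theta/4)^kH+2k-H)$. Let $(v_l)$ be an orthonormal eigenbasis of $A$. The weights $\ip{v_l}{Qv_l}/|S|$ are nonnegative, sum to one, and are at most $\norm Q/|S|$. Jensen's inequality therefore yields
\[
e^{-2kE}\le\Bigl(\frac{\tr(QA)}{|S|}\Bigr)^{2k}\le\frac{\tr(QA^{2k})}{|S|}\le\frac{\norm Q}{|S|}\sum_{i\in S}\norm{A^ke_i}_2^2\le\norm Q\exp\bigl(2k-(1-e^{-\theta k/4})H\bigr)\,.
\]
Taking logarithms proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}

We use a truncated first moment, as is customary for tree models \cite{Kis15}. Let $q:=\Psi(4s/\eta)$, choose $T$ with $2N\Psi(T)=q$, and put $v:=\sqrt{2tL}+2s/\sqrt\eta$. From $\Psi(T)\ge(2\pi)^{-1/2}e^{-(T+1)^2/2}$ we get $T\ge\sqrt{2L}-2$. If $c_\eta$ is small enough, then $1\le s\le c_\eta\sqrt L$ implies $v\le T$ and $e^{-s\sqrt L}\le q^2/4$.

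For a given cell, let $\bar\phi$ be the point of least norm in the convex hull of its elements. Then $\norm{\bar\phi}^2\ge t$, and $\ip{\phi_\om}{\bar\phi}\ge\norm{\bar\phi}^2$ for every $\om$ in the cell. Hence $\zeta:=\ip{\bar\phi}{\eps}/\norm{\bar\phi}$ is standard normal, and its correlation with $\xi_\om:=\ip{\phi_\om}{\eps}$ is at least $\sqrt t$. Because $v\le T$, the function $a\mapsto(v-aT)/\sqrt{1-a^2}$ is nonincreasing on $[0,1)$. By symmetry it follows that
\[
\wk\bigl\{|\zeta|>v\bigm||\xi_\om|>T\bigr\}\ge\Psi\Bigl(\frac{v-\sqrt t\,T}{\sqrt{1-t}}\Bigr)\ge q\,.
\]
(If the correlation equals one, the left side equals one.)

There are at most $N^te^{s\sqrt L}$ cells, and $v^2/2\ge tL+2s\sqrt L$. So the probability that $|\zeta|>v$ for some cell is at most $e^{-s\sqrt L}\le q^2/4$. A union bound over $\om$ on the complementary event gives
\[
\wk\{\norm{\Base\eps}_\infty>T\}\le q^2/4+q(1-q)\,.
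\]
On the other hand, $1-(1-2\Psi(T))^N\ge1-e^{-q}\ge q-q^2/2$. Hence $\Delta(\dict)\ge q^2/4$.\qed

\begin{thebibliography}{99}\small

\bibitem{ABS15} S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. \emph{J. ACM} 62, 2015.

\bibitem{AGG89} R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17:9--25, 1989.

\bibitem{Ber64} S. M. Berman. Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35:502--516, 1964.

\bibitem{BR13} Q. Berthet and P. Rigollet. Optimal detection of sparse principal components in high dimension. \emph{Ann. Statist.} 41:1780--1815, 2013.

\bibitem{BK06} E. Bolthausen and N. Kistler. On a nonhierarchical version of the generalized random energy model. \emph{Ann. Appl. Probab.} 16:1--14, 2006.

\bibitem{BH15} A. Bovier and L. Hartung. Variable speed branching Brownian motion 1. Extremal processes in the weak correlation regime. \emph{ALEA} 12:261--291, 2015.

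\bibitem{BK04} A. Bovier and I. Kurkova. Derrida's generalised random energy models 1: models with finitely many hierarchies. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 40:439--480, 2004.

\bibitem{CLX14} T. T. Cai, W. Liu and Y. Xia. Two-sample test of high dimensional means under dependence. \emph{J. R. Stat. Soc. Ser. B} 76:349--372, 2014.

\bibitem{Don95} D. L. Donoho. De-noising by soft-thresholding. \emph{IEEE Trans. Inform. Theory} 41:613--627, 1995.

\bibitem{Eld13} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23:532--569, 2013.

\bibitem{FJLL} L. Feng, T. Jiang, X. Li and B. Liu. Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. arXiv:2205.01638, 2022.

\bibitem{HM} M. Haltmeier and A. Munk. Extreme value analysis of empirical frame coefficients and implications for denoising by soft-thresholding. \emph{Appl. Comput. Harmon. Anal.} 36:434--460, 2014. arXiv:1205.2240.

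\bibitem{Hay06} T. P. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. In \emph{Proc. 47th IEEE FOCS}, 2006.

\bibitem{HJPQ} J. Heiny, T. Jiang, T. Pham and Y. Qi. Maximum of sparsely equicorrelated Gaussian fields and applications. arXiv:2603.05306, 2026.

\bibitem{HJ90} L. Holst and S. Janson. Poisson approximation using the Stein--Chen method and coupling: number of exceedances of Gaussian random variables. \emph{Ann. Probab.} 18:713--723, 1990.

\bibitem{IRZZ} M. Isaev, I. Rodionov, R.-R. Zhang and M. Zhukovskii. Extremal independence in discrete random systems. arXiv:2105.04917, 2021.

\bibitem{Kis15} N. Kistler. Derrida's random energy models. From spin glasses to the extremes of correlated random fields. arXiv:1412.0958, 2014.

\bibitem{LLR83} M. R. Leadbetter, G. Lindgren and H. Rootz\'en. \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.

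\bibitem{OW12} R. O'Donnell and D. Witmer. Markov chain methods for small-set expansion. arXiv:1204.4688, 2012.

\bibitem{Pla54} R. L. Plackett. A reduction formula for normal multivariate integrals. \emph{Biometrika} 41:351--360, 1954.

\bibitem{Sid67} Z. \v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62:626--633, 1967.

\end{thebibliography}
\end{document}
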